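# Which minimum does resampling and reweighting select? A dichotomy for overparametrized least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resampling the terms of a loss and reweighting them by their inverse probabilities keeps stochastic gradient descent (SGD) unbiased, but it can change the minimum that is found. We study this effect for overparametrized least squares with label noise, through the small step-size flow along a regular manifold of global minimizers. Consider at least three inputs and a smooth sampling rule that depends on the sample losses and on the Gram matrix of the model gradients. We prove that its flow has an implicit regularizer on every model if and only if, at the minimizers, it samples in proportion to the loss. The flow then descends the trace of the Hessian. In particular, no rule in this class is neutral among minima.

Every other rule that scores a sample by its own loss and gradient norm is universal. By the choice of the training set alone, a linear projection of the weights of a two-neuron tanh network with fixed output layer can be made to follow any vector field on a trapping region, up to an arbitrarily small error and for all times of the flow. This applies to gradient-norm sampling with equal noise levels and to plain SGD with unequal ones. Already with two inputs, the former can leave the flattest minimizer for a periodic orbit, and the latter can converge to a locally sharpest minimizer.

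## 1 Introduction

A model with more parameters than data can usually fit the data in many ways, and the optimizer decides which fit is returned. For SGD, the standard explanation is that gradient noise favors flat minima. There is a precise theorem behind this. If every label carries noise of the same size, then SGD with a small step size moves along the manifold of global minimizers by gradient flow on the trace of the Hessian [2, 4, 10].

An and Ying [1] proposed to act on the preference for flatness through the sampling distribution. Their resampling-reweighting (RR) scheme draws a term with probability proportional to its gradient norm and reweights it to keep the gradient unbiased. They gave evidence that RR counteracts the bias caused by subgroups with different feature magnitudes. They also pointed out that the influence of importance sampling on minimum selection was an open problem.

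Two questions follow. What does RR prefer in place of flatness? Is there a sampling rule with no preference at all?

We answer both for manifolds of global minimizers of least squares problems. In general there is no quantity that RR minimizes. Every rule in a broad class either descends the trace of the Hessian on all models or runs in circles on some model.

### 1.1 Main contributions

Throughout, the loss is the squared loss, each input has two labels placed symmetrically about their mean, and the model gradients are linearly independent at the minimizers considered.

1. We derive the limiting flow of every smooth rule based on the losses and the Gram matrix, with an error bound (Theorem 3.1). The flow is a weighted descent of the gradient norms plus a combination of Lie brackets.
2. For at least three inputs, we classify the rules that have an implicit regularizer on all models (Theorem 3.2). They are exactly those that sample in proportion to the loss at the minimizers.
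3. We show that every other rule based on a per-sample score approximates arbitrary dynamics on a two-neuron tanh network with fixed output layer (Theorem 3.4). Only the training set is designed. For RR, three subgroups that differ in feature magnitude are enough.
4. We treat three further standard models (Section 4). RR descends the mean gradient norm on diagonal linear networks. It has no rest point for almost every exactly determined full-rank matrix factorization. In rank-one matrix sensing it reproduces any homogeneous cubic vector field on a sphere exactly, up to a constant factor.

These results describe motion along the minimizers over order $\eta^{-2}$ steps of size $\eta$. They do not describe barrier crossing between isolated minima. The motion in item 3 has small amplitude, whereas that in the matrix problems of item 4 has amplitude of order one.

### 1.2 Related work

Importance sampling has mostly been studied as a way to reduce variance and speed up convergence [7, 12, 16]. The question of which minimum it selects comes from [1].

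Our limiting flow is an instance of the one obtained by Li, Wang and Arora [10] from Katzenberger's theory [8]. We include a direct proof, which covers state-dependent probabilities and gives a rate. Gatmiry et al. [6] showed that, for a class of activations, the trace flow makes the neurons of a two-layer network coincide. Our networks operate near such a point.

It is known that noise can produce non-gradient motion. Chaudhari and Soatto [3] argued this for a diffusion model of SGD. Damian, Ma and Lee [4] found a loss and a noise for which the motion along the minimizers cycles, and a version of their example is proved in [10]. There the loss and the noise are both designed for the purpose. In our universality theorem, the architecture, the loss function and the sampling rule are fixed in advance.

Another line of work takes the mean squared gradient norm as the implicit regularizer. It was derived for shuffled epochs in [13], and it is used in [15] to study anisotropic label noise. Lemma 2.1(b) shows that SGD with independent draws can converge to a strict local maximizer of this quantity.

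The first step of our universality proof uses the classical idea of emulating a vector field by a recurrent network with fast hidden units [5, 14]. What is new is that such recurrent networks arise from sampling noise, with one unit for each training input.

## 2 Main idea from a two-point example

Let $f_i:\mathbb R^d\to\mathbb R$ be the smooth output of a model on the $i$-th of $n$ inputs. This input appears twice in the data, with labels $y_i\pm\sigma_i$, where $\sigma_i>0$. The loss is

$$
L(\theta)=\frac1{2n}\sum_{i,\pm}l_{i,\pm}(\theta),\qquad l_{i,\pm}=\tfrac12\,(f_i-y_i\mp\sigma_i)^2 .
$$

Let $G_{ij}=\langle\nabla f_i,\nabla f_j\rangle$. The set

$$
\Gamma=\{\theta:\ f_i(\theta)=y_i\text{ for all }i,\ \ G(\theta)\succ0\}
$$

is a manifold of global minimizers. On it, the sharpness and the mean gradient norm are

$$
\operatorname{Tr}\nabla^2L=\frac1n\sum_iG_{ii},\qquad C=\frac1n\sum_i\sigma_i\sqrt{G_{ii}} .
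$$

Near $\Gamma$, both SGD and RR follow an ordinary differential equation on $\Gamma$ as the step size tends to zero. We call it the *limiting flow* and derive it in Section 3.1.

### 2.1 A network with two neurons

Let $x_1,\dots,x_n$ be a basis of $\mathbb R^n$, let $0<y_i<1$, and set

$$
f_i(\theta)=\tfrac12\big(\tanh\langle w_+,x_i\rangle+\tanh\langle w_-,x_i\rangle\big),\qquad \theta=(w_+,w_-). \tag{2.1}
$$

On $\Gamma$ we have $\tanh\langle w_\pm,x_i\rangle=y_i\pm s_i$ with $|s_i|<1-y_i$. Both $s$ and $w_+-w_-$ are global coordinates on $\Gamma$. Since $\tanh'=1-\tanh^2$,

$$
G_{ii}=\tfrac12\|x_i\|^2\big[(1-y_i^2)^2+2(3y_i^2-1)s_i^2+s_i^4\big]. \tag{2.2}
$$

Write $\theta_*$ for the point $s=0$, where the two neurons coincide.

Now take two nearly orthogonal inputs with different magnitudes and the same mean label:

$$
\|x_1\|=1,\quad \|x_2\|=K>1,\quad \langle x_1,x_2\rangle=K\epsilon,\quad 3y_1^2=3y_2^2=1+\alpha\epsilon^2 .
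$$

If $\alpha>0$, then by (2.2) the point $\theta_*$ is the unique minimizer on $\Gamma$ of both the sharpness and $C$. If $\alpha<0$, it is a strict local maximizer of both, and also of the mean squared gradient norm $\frac1n\sum_i\sigma_i^2G_{ii}$.

**Lemma 2.1.** *Fix $K>1$ and the noise levels. Take $\alpha\ne0$ sufficiently small, and then $\epsilon>0$ sufficiently small.*

*(a) Let $\sigma_1=\sigma_2$ and $\alpha>0$. From every point of a punctured neighborhood of $\theta_*$, the limiting flow of SGD converges to $\theta_*$, while that of RR converges to a nonconstant periodic orbit.*

*(b) Let $\sigma_2>\sigma_1$ and $\alpha<0$. Then $\theta_*$ is asymptotically stable for the limiting flow of SGD.*

The proof is in Appendix B. The mechanism is visible in the leading-order equations for RR. With $z\approx s/\epsilon$ and a rescaled time, they read

$$
\begin{aligned}
z_1'&=-(\alpha z_1+z_1^3)+\omega\,(z_2-z_1),\\
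z_2'&=-K^3(\alpha z_2+z_2^3)+K^2\omega\,(z_2-z_1),
\end{aligned}
\qquad \omega=\frac{2K(K-1)}{3(K^2+1)} . \tag{2.3}
$$

The first term in each equation reduces sharpness. The second pulls $z_1$ toward $z_2$ and pushes $z_2$ away from $z_1$. This pursuit is caused by the unequal sampling probabilities, and it disappears when $K=1$. In Section 3.3 we assemble arbitrary dynamics from many such couplings.

**Remark 2.2.** The oscillation changes the learned function. We have $w_++w_-\neq0$ on $\Gamma$, so the linear and cubic Taylor terms of the network at $x=0$ determine the unordered pair $\{w_+,w_-\}$.

## 3 Analysis of general sampling rules

### 3.1 The scheme and its limiting flow

A *rule* is a smooth map from the $2n$ positive loss values and a Gram matrix $G\succ0$ to positive probabilities $p_{i,\pm}$. We require $p_{i,+}=p_{i,-}$ whenever $l_{j,+}=l_{j,-}$ for all $j$. Near $\Gamma$, the associated scheme draws an index $I$ with these probabilities and sets

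$$
\theta_{k+1}=\theta_k-\frac{\eta}{2n\,p_I}\nabla l_I(\theta_k). \tag{3.1}
$$

Its mean step is $-\eta\nabla L(\theta_k)$ for every rule.

A *score rule* has $p_I\propto\psi(l_I,\|\nabla l_I\|)$ for a smooth function $\psi:(0,\infty)^2\to(0,\infty)$. It is a rule because $\|\nabla l_{i,\pm}\|^2=2l_{i,\pm}G_{ii}$. Plain SGD has $\psi(\ell,g)=1$, RR has $\psi(\ell,g)=g$, and loss-proportional sampling has $\psi(\ell,g)=\ell$.

On $\Gamma$, put $p_i=p_{i,+}+p_{i,-}$. Define a diagonal matrix $D$ and an antisymmetric matrix $W$ by

$$
D_i=\frac{\sigma_i^2}{n^2p_i},\qquad GW+WG=\tfrac12(GD-DG). \tag{3.2}
$$

The solution $W$ is unique because $G\succ0$. Let $A=\frac12D+W$, and let $P$ be the orthogonal projection onto the tangent space of $\Gamma$. Define

$$
\begin{aligned}
b&=-P\sum_{i,j}A_{ij}\nabla^2f_i\,\nabla f_j\\
&=-\frac14\sum_iD_i\,P\nabla G_{ii}-\sum_{i<j}W_{ij}\,P\big(\nabla^2f_i\nabla f_j-\nabla^2f_j\nabla f_i\big).
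\end{aligned}\tag{3.3}
$$

Up to sign, the last factor is the Lie bracket of $\nabla f_i$ and $\nabla f_j$. If $G$ is block diagonal, so is $W$, and on a block of size two

$$
W_{12}=\frac{G_{12}(D_2-D_1)}{2(G_{11}+G_{22})}. \tag{3.4}
$$

**Theorem 3.1.** *Fix a model and a rule, and let $\Theta:[0,T]\to\Gamma$ solve $\dot\Theta=b(\Theta)$. There are constants $c,M>0$ with the following property. If $\sqrt\eta\le\rho\le c$ and $\|\theta_0-\Theta(0)\|\le\rho$, then*

$$
\max_{k\le T/\eta^2}\|\theta_k-\Theta(k\eta^2)\|\le M\rho
$$

*with probability at least $1-M\eta^{-2}e^{-c\rho^2/\eta}$.*

The iterates therefore follow the flow with error $O(\sqrt{\eta\log(1/\eta)})$. The proof is in Appendix A.

### 3.2 The rules with an implicit regularizer

An *implicit regularizer* is a continuous function on $\Gamma$ that strictly decreases along every nonconstant trajectory of the limiting flow. This is a weak requirement. A gradient flow in any metric has one, and the function may depend on the model and the data in any way.

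On $\Gamma$ the losses equal $\sigma_i^2/2$. Once the noise levels are fixed, $p_i$ is thus a function of $G$ alone.

**Theorem 3.2.** *Fix $n\ge3$, the noise levels and a rule. The following are equivalent.*

1. *For every smooth model and all mean labels, the limiting flow has an implicit regularizer.*
2. *Whenever all $f_i$ are quadratic forms, the limiting flow has no nonconstant periodic trajectory.*
3. *$p_i=\sigma_i^2/\sum_j\sigma_j^2$ for every $i$ and every $G\succ0$.*

*In this case $b$ is the negative gradient on $\Gamma$ of $\big(\frac1{4n}\sum_j\sigma_j^2\big)\operatorname{Tr}\nabla^2L$.*

*Proof.* Under (3), $D=n^{-2}\big(\sum_j\sigma_j^2\big)I$. Hence $W=0$, and (3.3) gives the last assertion and (1). Clearly (1) implies (2).

Suppose (3) fails. Then $D$ is not a multiple of the identity at some $G$. By continuity we may assume that no entry of this $G$ vanishes. It follows that $GD\ne DG$, so $W\ne0$. Write $G=NN^\top$ with $N$ square, and set $W'=N^\top WN\ne0$. After permuting the columns of $N$, we may assume $W'_{12}\ne0$.

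Choose real symmetric $q\times q$ matrices $\gamma_1,\dots,\gamma_{n-1}$ that square to the identity and anticommute pairwise, for example

$$
\gamma_a=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(a-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(n-1-a)} .
$$

For $\theta=(z,w)\in\mathbb R^q\times\mathbb R^q$ define

$$
\phi_a=\langle w,\gamma_az\rangle\ \ (a<n),\qquad \phi_n=\tfrac12\|z\|^2,\qquad f=N\phi,\qquad y=\tfrac12Ne_n .
$$

At a point $(z,0)$ with $\|z\|=1$, the gradients $\nabla\phi_a=(0,\gamma_az)$ and $\nabla\phi_n=(z,0)$ are orthonormal. This sphere therefore lies in $\Gamma$, and the Gram matrix of $f$ equals $G$ all along it. By (3.3),

$$
b=-P\sum_{a,c}(N^\top AN)_{ac}\nabla^2\phi_a\nabla\phi_c .
$$

If $a=n$ or $c=n$, the vector $\nabla^2\phi_a\nabla\phi_c$ is $0$, $(z,0)$ or $(0,\gamma_az)$, and $P$ removes it. If $a,c<n$, it equals $(\gamma_a\gamma_cz,0)$. By anticommutation, the symmetric part of $N^\top AN$ contributes a multiple of $(z,0)$, which is also removed. What remains is

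$$
b(z,0)=(-\Xi z,0),\qquad \Xi=\sum_{a,c<n}W'_{ac}\gamma_a\gamma_c .
$$

Here $\Xi$ is antisymmetric, so $(\Xi z,0)$ is already tangent. Since $n\ge3$ and $W'_{12}\ne0$,

$$
\Xi\gamma_2-\gamma_2\Xi=4\sum_{a<n}W'_{a2}\gamma_a\ne0 .
$$

Thus $\Xi\ne0$, and $\dot z=-\Xi z$ has a nonconstant periodic orbit on the sphere. So (2) fails. ∎

**Corollary 3.3.** *For $n\ge3$ and any noise levels, no rule has $b\equiv0$ on all models. If the noise levels are equal, a rule has an implicit regularizer on all models only if it is uniform on $\Gamma$.*

*Proof.* A rule with $b\equiv0$ satisfies (2), so it follows the gradient of the sharpness. By (2.2), that gradient does not vanish identically for the network (2.1). The second claim is (3). ∎

### 3.3 Universality of the other score rules

A *trapping region* for a continuous vector field $v$ on $\mathbb R^m$ is a nonempty compact set $B=\{h_1\le0,\dots,h_k\le0\}$, with each $h_j\in C^1$, such that

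$$
\langle\nabla h_j,v\rangle<0\quad\text{on }B\cap\{h_j=0\}.
$$

Such a set has nonempty interior and is forward invariant. It remains a trapping region for every field that is uniformly close enough to $v$ on $B$.

**Theorem 3.4.** *Fix a score rule for which $\psi(\ell,g)/\ell$ is not constant. Let $v$ be a continuous vector field on $\mathbb R^m$ with trapping region $B$, and let $\nu>0$.*

*There are a training set for the network (2.1), a linear map $\Pi:\mathbb R^{2n}\to\mathbb R^m$, a constant $c>0$, and a compact set $\mathcal B\subset\Gamma$ with nonempty interior in $\Gamma$ such that $\mathcal B$ is forward invariant for the limiting flow, $\Pi\mathcal B=B$, and*

$$
\|c\,\Pi b(\theta)-v(\Pi\theta)\|\le\nu\qquad\text{for all }\theta\in\mathcal B .
$$

*The conclusion also holds for all sufficiently close training sets.*

*For RR, the noise levels can all be equal, with the input norms taking any three prescribed distinct values. For plain SGD, the inputs can all be unit vectors, with the noise levels taking any three prescribed distinct values.*

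In other words, for every trajectory starting in $\mathcal B$, the curve $\xi(t)=\Pi\Theta(ct)$ satisfies $\|\xi'-v(\xi)\|\le\nu$ for all $t\ge0$.

Flows with an implicit regularizer cannot have this property for all $v$, however large their dimension. Indeed, take $v(\xi)=(1-\|\xi\|^2)\xi+\xi^\perp$ on the planar annulus $\frac12\le\|\xi\|\le2$, and take $\nu<\frac12$. Then $b$ has no zero on $\mathcal B$. But a minimizer of a regularizer over $\mathcal B$ would be such a zero.

We need two lemmas. The first computes the flow for nearly orthogonal inputs. Define

$$
\delta(\sigma,\kappa)=\frac{\sigma^2}{\psi\big(\sigma^2/2,\ \sqrt2\,\sigma\kappa/3\big)} .
$$

**Lemma 3.5.** *Fix a score rule, numbers $\sigma_i,\kappa_i>0$ and $\alpha_i\in\mathbb R$, and a symmetric matrix $E$ with zero diagonal. For small $\epsilon>0$, choose data for (2.1) with*

$$
\|x_i\|=\kappa_i,\qquad \langle x_i,x_j\rangle=\epsilon E_{ij}\ \ (i\ne j),\qquad 3y_i^2=1+\epsilon^2\alpha_i .
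$$

*Put $\delta_i=\delta(\sigma_i,\kappa_i)$ and $z_i=\langle w_+-w_-,x_i\rangle/(3\epsilon)$. After time is multiplied by a positive constant, the limiting flow is*

$$
z_i'=-\delta_i\kappa_i^4(\alpha_iz_i+z_i^3)+\kappa_i^2\sum_j\omega_{ij}(z_j-z_i)+O(\epsilon),
\qquad
\omega_{ij}=\frac{2E_{ij}^2(\delta_i-\delta_j)}{3(\kappa_i^2+\kappa_j^2)} . \tag{3.5}
$$

*The error is $O(\epsilon)$ in $C^1$ on every compact set.*

*Proof.* Put $a_i=1-y_i^2-s_i^2$ and $c_i=2y_is_i$, and let $(x_i^*)$ be the basis dual to $(x_i)$. On $\Gamma$,

$$
\nabla f_i=\tfrac12\big((a_i-c_i)x_i,\ (a_i+c_i)x_i\big),\qquad
\partial_i:=\frac{\partial\theta}{\partial s_i}=\Big(\frac{x_i^*}{a_i-c_i},\ \frac{-x_i^*}{a_i+c_i}\Big).
$$

In particular, $G_{ij}=\frac12\langle x_i,x_j\rangle(a_ia_j+c_ic_j)$.

The gradient $\nabla f_k$ depends on $s_k$ alone, so $\nabla^2f_k\,\partial_i=0$ for $k\ne i$. For $k=i$, differentiation gives

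$$
\langle\nabla^2f_i\,\partial_i,\nabla f_j\rangle=\langle x_i,x_j\rangle(y_ic_j-s_ia_j).
$$

Hence (3.3) yields the exact identity

$$
-\langle b,\partial_i\rangle=\tfrac12D_i\kappa_i^2\big[(3y_i^2-1)s_i+s_i^3\big]+\epsilon\sum_jW_{ij}E_{ij}(y_ic_j-s_ia_j). \tag{3.6}
$$

From $3\epsilon z_i=\operatorname{artanh}(y_i+s_i)-\operatorname{artanh}(y_i-s_i)$ we get $s_i=\epsilon z_i+O(\epsilon^3)$. Therefore

$$
G_{ij}=\tfrac29\langle x_i,x_j\rangle\big(1+O(\epsilon^2)\big),\qquad
y_ic_j-s_ia_j=\tfrac23\epsilon(z_j-z_i)+O(\epsilon^3).
$$

For a score rule, $D_i=\chi\delta_i+O(\epsilon^2)$ with the constant $\chi=n^{-2}\sum_j\sigma_j^2/\delta_j$. Solving (3.2) to first order gives

$$
W_{ij}=\frac{\chi\,\epsilon E_{ij}(\delta_j-\delta_i)}{2(\kappa_i^2+\kappa_j^2)}+O(\epsilon^2).
$$

So (3.6) is of order $\epsilon^3$.

Finally, $\sum_j\langle\partial_i,\partial_j\rangle\dot s_j=\langle b,\partial_i\rangle$, and the matrix $(\langle\partial_i,\partial_j\rangle)$ equals $\operatorname{diag}(\frac92\kappa_i^{-2})+O(\epsilon)$. Thus

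$$
\dot s_i=\tfrac29\kappa_i^2\langle b,\partial_i\rangle+O(\epsilon^4).
$$

Substitution gives (3.5) in the time $\chi\epsilon^2t/9$. All these quantities are smooth in $(\epsilon,z)$ up to $\epsilon=0$, so the remainder estimates also hold for derivatives in $z$. ∎

Let $F$ and $v$ be vector fields with trapping regions $B'$ and $B$. We say that $(F,B')$ *emulates* $(v,B)$ *with error* $\nu$ if some linear map $\Pi$ satisfies

$$
\Pi B'=B,\qquad \|\Pi F(u)-v(\Pi u)\|\le\nu\quad\text{on }B'.
$$

Emulations compose. If $(F,B')$ is itself emulated with error $\nu'$, the total error is at most $\nu+\|\Pi\|\nu'$. The second lemma is an elementary form of the elimination of fast variables.

**Lemma 3.6.** *Let $F,h$ be continuous, let $g\in C^1$, and let $B$ be a trapping region for $v(\xi)=F(\xi,g(\xi))$. Suppose there are $Q\succ0$ and $\rho_0>0$ such that*

$$
\langle Q(w-g(\xi)),h(\xi,w)\rangle<0\qquad\text{for }\xi\in B,\ \ 0<\|w-g(\xi)\|\le\rho_0 .
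$$

*Let $e_\mu$ be continuous and locally bounded, uniformly in $\mu\ge1$. For every $\nu>0$ and all large $\mu$, the system*

$$
\xi'=F(\xi,w),\qquad w'=\mu h(\xi,w)+e_\mu(\xi,w)
$$

*has a trapping region with which it emulates $(v,B)$ with error $\nu$.*

*Proof.* Set $V=\langle Q(w-g(\xi)),w-g(\xi)\rangle$ and $B'=\{\xi\in B,\ V\le\rho\}$, and let $\Pi(\xi,w)=\xi$. For small $\rho>0$, uniform continuity gives $\|F(\xi,w)-v(\xi)\|\le\nu$ on $B'$. It also shows that the functions defining $B$ still strictly decrease where they vanish. Fix such a $\rho$, small enough that $\|w-g(\xi)\|\le\rho_0$ on $B'$. On the compact face $V=\rho$,

$$
V'=2\mu\langle Q(w-g(\xi)),h(\xi,w)\rangle+O(1),
$$

which is negative for large $\mu$. ∎

*Proof of Theorem 3.4.* Cubes of vectors are taken entrywise.

**Step 1: the systems that the network provides.** The function $\delta$ is continuous and nonconstant on $(0,\infty)^2$. We can therefore choose three *types* $(\sigma,\kappa)$, numbered $1,2,3$ in order of strictly decreasing $\delta$. For RR, $\delta$ is proportional to $\sigma/\kappa$, and for plain SGD, $\delta=\sigma^2$. This allows the choices stated at the end of the theorem.

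Give each input one of the three types. Put $u_i=z_i/\kappa_i$ in (3.5), drop the error term, and rescale time so that the cubic coefficient of type 1 is one. We obtain

$$
u_i'=\lambda_iu_i-\beta_iu_i^3+\sum_j\Omega_{ij}u_j . \tag{3.7}
$$

Its coefficients have the following properties.

- The number $\beta_i>0$ depends only on the type of $i$, and it equals $1$ for type 1.
- The matrix $\Omega$ is a positive multiple of $(\kappa_i\kappa_j\omega_{ij})$. It is antisymmetric and vanishes between inputs of the same type.
- If $i$ has a smaller type than $j$, then $\Omega_{ij}$ can be any nonnegative number, by the choice of $E_{ij}$.
- The $\lambda_i$ can then be any real numbers, by the choice of the $\alpha_i$.

The coordinates $u$ are linear in $\theta$. By Lemma 3.5, a positive multiple of $b$ converges to (3.7) uniformly on compact sets as $\epsilon\to0$. Moreover, $b$ depends continuously on the training set when written in the coordinate $w_+-w_-$. It thus suffices to emulate $(v,B)$ by a system (3.7) with arbitrarily small error. We do this by composing two emulations.

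**Step 2: systems $u'=Mu-u^3$ emulate $v$.** Let $\varphi$ be the inverse of $t\mapsto t+t^3$. It is smooth and is not a polynomial. By [9], for any continuous non-polynomial $\varphi$, the functions $\xi\mapsto\varphi(\langle k,\xi\rangle+c)$ span a dense subspace of $C(B)$. So $v$ can be approximated uniformly on $B$ by a field

$$
\tilde v(\xi)=-\xi^3+\sum_{j=1}^Ja_j\,\varphi(\langle k_j,\xi\rangle+c_j),\qquad a_j,k_j\in\mathbb R^m,
$$

for which $B$ is still a trapping region. Consider the system

$$
\xi'=-\xi^3+\sum_{j\ge1}a_jw_j,\qquad
w_0'=\mu(w_0-w_0^3),\qquad
w_j'=\mu\big(\langle k_j,\xi\rangle+c_jw_0-w_j-w_j^3\big).
$$

Put $g_0=1$, $g_j(\xi)=\varphi(\langle k_j,\xi\rangle+c_j)$ and $\Delta=w-g(\xi)$. Write the fast equations as $w'=\mu h$. For $|\Delta_0|\le\frac12$,

$$
\Delta_0h_0\le-\tfrac34\Delta_0^2,\qquad
\Delta_jh_j\le c_j\Delta_0\Delta_j-\Delta_j^2\le\tfrac12c_j^2\Delta_0^2-\tfrac12\Delta_j^2 .
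$$

Lemma 3.6 applies with $Q=\operatorname{diag}(1+\sum_jc_j^2,1,\dots,1)$. For large $\mu$ the system emulates $(\tilde v,B)$ with as small an error as we wish. In the variable $u=(\xi,\sqrt\mu\,w)\in\mathbb R^N$ it has the form $u'=Mu-u^3$ for some matrix $M$.

**Step 3: systems (3.7) emulate $u'=Mu-u^3$.** The matrix $M$ need not have the symmetry or the signs allowed in (3.7). We produce its entries indirectly.

Give the $N$ coordinates of $u$ type 1. A *relay* is a pair $\zeta\in\mathbb R^2$ of additional coordinates, of types 2 and 3, together with an $N\times2$ matrix $Z=(a\ \ c)$ with nonnegative entries. For a finite family of relays and a diagonal matrix $\Lambda$, consider

$$
\begin{aligned}
u'&=\Lambda u-u^3+\sqrt\mu\sum_{\text{relays}}Z\zeta,\\
\zeta'&=-\mu S\zeta-\sqrt\mu\,Z^\top u-\beta\zeta^3,
\end{aligned}
\qquad S=\begin{pmatrix}2&-2\\2&-1\end{pmatrix}.
$$

Here $\beta$ is the diagonal matrix of the cubic coefficients of types 2 and 3. The off-diagonal couplings are antisymmetric and have the signs required in Step 1. So this system has the form (3.7).

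In the variable $w=\sqrt\mu\,\zeta$ it becomes

$$
u'=\Lambda u-u^3+\sum_{\text{relays}}Zw,\qquad
w'=-\mu(Sw+Z^\top u)-\mu^{-1}\beta w^3 .
$$

The matrix $S$ has trace $1$ and determinant $2$, so its eigenvalues have positive real part. Hence some $Q\succ0$ satisfies $QS+S^\top Q\succ0$. Lemma 3.6 applies, with this $Q$ and $g(u)=-S^{-1}Z^\top u$ for each relay. In the reduced equation, a relay adds to $\Lambda$ the matrix

$$
-ZS^{-1}Z^\top=\tfrac12aa^\top-cc^\top+ca^\top-ac^\top .
$$

For $i\ne j$ and $t\ge0$, the following off-diagonal parts are available.

| $a$ | $c$ | off-diagonal part |
|---|---|---|
| $t(e_i+e_j)$ | $0$ | $\frac12t^2(e_ie_j^\top+e_je_i^\top)$ |
| $0$ | $t(e_i+e_j)$ | $-t^2(e_ie_j^\top+e_je_i^\top)$ |
| $te_j$ | $te_i$ | $t^2(e_ie_j^\top-e_je_i^\top)$ |

Exchanging $i$ and $j$ reverses the sign in the last row. Finite sums of these matrices therefore give the off-diagonal part of any $M$, and $\Lambda$ supplies the diagonal. The reduced equation is then exactly $u'=Mu-u^3$.

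By Lemma 3.6, this equation and its trapping region from Step 2 are emulated with arbitrarily small error. Composing the emulations of Steps 2 and 3, and then taking $\epsilon$ small in Step 1, completes the proof. ∎

## 4 Further examples

### 4.1 Diagonal linear networks

Let $f_i(u,w)=\langle x_i,u\odot w\rangle$. Then

$$
\nabla^2f_i\nabla f_j=(x_i\odot x_j\odot u,\ x_i\odot x_j\odot w)
$$

is symmetric in $i$ and $j$. The bracket term of (3.3) vanishes, as it does for every commuting parametrization in the sense of [11]. For RR we have $D_i=C\sigma_i/(n\sqrt{G_{ii}})$, and so

$$
b=-\tfrac14P\nabla(C^2).
$$

On these models RR descends the mean gradient norm. Lemma 2.1(a) shows that this description already fails for two tanh neurons.

### 4.2 Matrix factorization

The data in Theorem 3.4 are chosen with care. In the next model, perpetual motion is the typical behavior.

Let $m\ge2$ and $n=m(m+1)/2$, and let $S_1,\dots,S_n$ be a basis of the symmetric $m\times m$ matrices. For $U\in\mathbb R^{m\times m}$ and a target $X\succ0$, set

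$$
f_i(U)=\tfrac12\langle S_i,UU^\top\rangle,\qquad y_i=\tfrac12\langle S_i,X\rangle .
$$

Then $\Gamma=\{U:UU^\top=X\}$. The sharpness is constant on $\Gamma$, so plain SGD with equal noise levels has $b\equiv0$.

**Proposition 4.1.** *Fix any noise levels. For Lebesgue almost every $(S_1,\dots,S_n,X)$, each trajectory of the limiting flow of RR has the form $U(t)=U(0)e^{t\Xi}$ with a nonzero antisymmetric matrix $\Xi$.*

*Proof.* We have $b(UO)=b(U)O$ for orthogonal $O$, and the tangent vectors at $U$ are the matrices $U\Xi$ with $\Xi$ antisymmetric. This gives the form of the trajectories. It remains to show that $b(X^{1/2})\ne0$ almost everywhere.

This matrix is a real-analytic function of $(S_1,\dots,S_n,X)$. Its domain has two connected components, given by the orientation of the basis. One example in each component is therefore enough.

Take $X=I$. Let $S_1$ and $S_2$ vanish outside their upper left $2\times2$ blocks, which are

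$$
\begin{pmatrix}1&0\\0&-1\end{pmatrix}\qquad\text{and}\qquad K\begin{pmatrix}1&1\\1&-1\end{pmatrix}.
$$

Let $S_3,\dots,S_n$ be an orthogonal basis of their orthogonal complement. Changing the sign of $S_n$ gives either orientation. Since $D_i\propto\sigma_i/\|S_i\|$, we can choose $K>0$ with $D_1\ne D_2$. Then $W_{12}\ne0$ by (3.4), and

$$
b(I)=-W_{12}(S_1S_2-S_2S_1)\ne0 . \qquad ∎
$$

### 4.3 Rank-one matrix sensing

In Section 4.2 the factor rotates while the fitted matrix stays fixed. With quadratic forms $f_i(\theta)=\langle S_i,\theta\theta^\top\rangle$, the fitted matrix $\theta\theta^\top$ can also move, and it can obey a prescribed law exactly.

**Proposition 4.2.** *Fix a score rule for which $\psi(\ell,g)/\ell$ is not constant. Let $v$ be a homogeneous cubic polynomial vector field on $\mathbb R^m$ with $\langle v(z),z\rangle\equiv0$. There are quadratic forms in $\theta=(z,w)$, labels and noise levels such that the sphere $\{\|z\|=1,\ w=0\}$ lies in $\Gamma$ and attracts every trajectory exponentially, and on this sphere $b$ is a constant positive multiple of $(v(z),0)$.*

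*Proof.* Let $v'$ be the Jacobian of $v$. Homogeneity gives $v'z=3v$, and differentiating $\langle v,z\rangle=0$ gives $v'^\top z=-v$. Hence

$$
v(z)=\tfrac14(v'-v'^\top)z=\sum_k\langle z,T_kz\rangle\,\Omega_kz
$$

for finitely many symmetric $T_k$ and antisymmetric $\Omega_k$. After scaling $v$ down, we may assume that each $N_k=T_k+\Omega_k$ has operator norm less than one. Choose $2m\times m$ matrices $B_{k,1},B_{k,2}$ such that

$$
(B_{k,1}\ \ B_{k,2})^\top(B_{k,1}\ \ B_{k,2})=\begin{pmatrix}I&N_k\\N_k^\top&I\end{pmatrix}\succ0 .
$$

Choose also two positive pairs $(\sigma_a,\rho_a)$, $a=1,2$, such that $\sigma_a^2/\psi(\sigma_a^2/2,\sigma_a\rho_a)$ is larger for $a=1$.

Let $w=(w_k)$ with $w_k\in\mathbb R^{2m}$. Take $f_0=\frac12\|z\|^2$, with mean label $\frac12$ and any noise level. Take $f_{k,a}=\rho_a\langle w_k,B_{k,a}z\rangle$, with mean label $0$ and noise level $\sigma_a$. The gradients are independent at every interpolating point, so $\Gamma$ is closed.

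On the sphere, $G$ is block diagonal. Block $k$ has diagonal entries $\rho_1^2,\rho_2^2$ and off-diagonal entry $\rho_1\rho_2\langle z,T_kz\rangle$. The corresponding entries of $D$ are constants $D_1>D_2$. Each vector $\nabla^2f_i\nabla f_i$ is a multiple of the normal vector $(z,0)$, and the bracket of block $k$ is $2\rho_1\rho_2(\Omega_kz,0)$. By (3.3) and (3.4),

$$
b(z,0)=\frac{(D_1-D_2)\rho_1^2\rho_2^2}{\rho_1^2+\rho_2^2}\,(v(z),0).
$$

At a general point of $\Gamma$, the vector $(0,w)$ is tangent. The number $\langle\nabla^2f_i\,(0,w),\nabla f_j\rangle$ vanishes if $i=0$ or $j=0$. Otherwise it equals $\langle\nabla_zf_i,\nabla_zf_j\rangle$, which is symmetric in $i$ and $j$. So $W$ drops out of the derivative of $\|w\|^2$, and

$$
\frac d{dt}\|w\|^2=-\sum_{k,a}D_{k,a}\,\rho_a^2\,\|B_{k,a}^\top w_k\|^2 .
$$

Each trajectory therefore stays in a compact set, on which the entries of $D$ are bounded below by a positive constant. Since $(B_{k,1}\ B_{k,2})$ is invertible, $\|w\|$ decays exponentially. ∎

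## 5 Conclusion

For overparametrized least squares with label noise, unbiased resampling changes the selection of minima qualitatively. Among the rules considered here, only loss-proportional sampling has an implicit regularizer on every model, and it selects for flatness. Any other score rule creates couplings between inputs that are rich enough to emulate arbitrary dynamics in a network with two neurons. For gradient-norm sampling, differences in feature magnitude are enough to create them.

Our theorems leave open how large the bracket term in (3.3) is for wide networks trained on natural data.

## Appendix A. Proof of Theorem 3.1

Let $r=f-y$, let $J$ be the Jacobian of $f$, and write (3.1) as $\theta_{k+1}=\theta_k-\eta\hat g_k$. Near $\Gamma$, the vector $\hat g_k$ is a bounded multiple of some $\nabla f_i$, and its conditional mean is $\nabla L=J^\top r/n$. Its conditional second moment is smooth, and on $\Gamma$ it equals $\Sigma=J^\top DJ$.

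Choose an open neighborhood of the curve $\Theta$ on which the rule and the nearest-point projection $\pi$ onto $\Gamma$ are smooth, and on which $(\pi,r)$ are coordinates. Stop the process at step $\lfloor T/\eta^2\rfloor$, or when it leaves a smaller compact neighborhood of the curve. All sums run up to this stopping time. Implied constants do not depend on $\eta$ or $\rho$.

We use a standard consequence of Hoeffding's lemma and Ville's inequality. Suppose $\xi_l$ are martingale differences with $|\xi_l|\le B_l$ for predictable $B_l$. For fixed $j$ and $a,x>0$, with probability at least $1-e^{-ax}$,

$$
\sum_{l=j}^{k-1}\xi_l\le x+\frac a2\sum_{l=j}^{k-1}B_l^2\qquad\text{for all }k\ge j. \tag{A.1}
$$

**The distance to $\Gamma$.** Put $R_k=\|r(\theta_k)\|^2$. Since $G\succ0$, Taylor expansion gives constants $\lambda,M_0>0$ and martingale differences $\xi_k$ with

$$
R_{k+1}\le R_k-\lambda\eta R_k+\xi_k+M_0\eta^2,\qquad |\xi_k|\le M_0\eta\sqrt{R_k}.
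$$

Apply (A.1) with $a=\lambda/(M_0^2\eta)$ and $x=\rho^2$, and take a union bound over $j$. Outside an event of probability $O(\eta^{-2}e^{-c\rho^2/\eta})$,

$$
R_k+\frac{\lambda\eta}2\sum_{l=j}^{k-1}R_l\le R_j+\rho^2+M_0\eta^2(k-j)\qquad\text{for all }j\le k .
$$

Taking $j=0$ bounds $\eta\sum_lR_l$. Next let $j\le k$ be the last index with $R_j\le2M_0\eta/\lambda$, or $j=0$ if there is none. For $j<l<k$ we have $\lambda\eta R_l/2\ge M_0\eta^2$, so $R_k\le R_j+\rho^2+M_0\eta^2$. Since $\eta\le\rho^2$ and $R_0=O(\rho^2)$, we conclude that

$$
\eta\sum_lR_l=O(1),\qquad \max_kR_k=O(\rho^2). \tag{A.2}
$$

**A corrected projection.** The vector $\pi'\nabla f_i$ vanishes on $\Gamma$. Therefore

$$
\pi'\nabla L=\sum_{i,j}c_{ij}(\pi)\,r_ir_j+O(\|r\|^3)
$$

for smooth $\mathbb R^d$-valued functions $c_{ij}=c_{ji}$ on $\Gamma$. Solve $Gq+qG=-nc$ in each of the $d$ coordinates, and set

$$
\Psi=\pi+\sum_{i,j}q_{ij}(\pi)\,r_ir_j .
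$$

Since $J\nabla L=Gr/n$, the quadratic terms cancel and $\Psi'\nabla L=O(\|r\|^3)$. On $\Gamma$ we have $\Psi'=P$ and $H:=\nabla^2L=J^\top J/n$. Differentiating $\Psi'\nabla L$ twice at a point of $\Gamma$ gives, for every symmetric matrix $V$,

$$
\Psi''[HV+VH]=-P\,\nabla^3L[V]=-\frac2n\,P\sum_i\nabla^2f_i\,V\,\nabla f_i .
$$

Let $Q$ solve $GQ+QG=D$, and take $V=nJ^\top QJ$. Then $HV+VH=\Sigma$ and $V\nabla f_i=n\sum_j(GQ)_{ij}\nabla f_j$. The symmetric part of $GQ$ is $D/2$. Its antisymmetric part satisfies the equation for $W$ in (3.2). Thus $GQ=A$, and

$$
\tfrac12\Psi''[\Sigma]=b\qquad\text{on }\Gamma .
$$

**The motion along $\Gamma$.** Taylor expansion now gives

$$
\Psi(\theta_{k+1})-\Psi(\theta_k)=\eta^2b(\pi(\theta_k))+\zeta_k+O\big(\eta R_k^{3/2}+\eta^2R_k^{1/2}+\eta^3\big),
$$

where $\zeta_k$ is a martingale difference. Because $\Psi'\nabla f_i=O(\|r\|)$, we have $\|\zeta_k\|=O(\eta\sqrt{R_k}+\eta^2)$.

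On the event (A.2), the remainders sum to $O(\rho)$, and the squares of the bounds on $\zeta_k$ sum to $O(\eta)$. Apply (A.1) to each coordinate of $\pm\zeta_k$, with $j=0$, $a=\rho/\eta$ and $x=\rho$. Outside a further event of probability $2d\,e^{-\rho^2/\eta}$, all partial sums of the $\zeta_k$ are $O(\rho)$. Since $\Psi-\pi=O(\rho^2)$,

$$
\pi(\theta_k)=\Theta(0)+\eta^2\sum_{l<k}b(\pi(\theta_l))+O(\rho).
$$

The field $b$ is Lipschitz on compact subsets of $\Gamma$. Gronwall's inequality and (A.2) give $\|\theta_k-\Theta(k\eta^2)\|=O(\rho)$ up to and including the stopping time. For small $\rho$ this rules out an exit from the neighborhood. ∎

## Appendix B. Proof of Lemma 2.1

Apply Lemma 3.5 with $(\kappa_1,\kappa_2)=(1,K)$, $E_{12}=K$ and $\alpha_1=\alpha_2=\alpha$, and write $\omega=\omega_{12}$. By (3.6), the point $z=0$ is an equilibrium for every $\epsilon$. At $\epsilon=0$, the Jacobian of (3.5) at this point has

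$$
\begin{aligned}
\text{trace}&=\omega(K^2-1)-\alpha(\delta_1+\delta_2K^4),\\
\text{determinant}&=\delta_1\delta_2K^4\alpha^2+\alpha\omega K^2(\delta_2K^2-\delta_1).
\end{aligned}\tag{B.1}
$$

**(a)** For RR we may multiply $\psi$ by a constant so that $(\delta_1,\delta_2)=(1,1/K)$. The system at $\epsilon=0$ is then (2.3). If

$$
0<\alpha<\frac{\omega(K^2-1)}{K^3+1},
$$

both quantities in (B.1) are positive, so the origin is a hyperbolic source.

It is the only equilibrium. Indeed, an equilibrium satisfies

$$
\alpha z_1+z_1^3=\omega(z_2-z_1)=K(\alpha z_2+z_2^3).
$$

If $z_1>0$, the first equality gives $z_2>z_1$, which makes the right side larger than the left. The case $z_1<0$ is symmetric, and $z_1=0$ forces $z_2=0$.

The cubic terms make a large disc a trapping region for both RR and SGD. By the $C^1$ estimate of Lemma 3.5, it remains one for small $\epsilon$, and the origin remains a source and the only equilibrium of RR in it. The limit set of any other RR trajectory in the disc is compact and contains no equilibrium. By the Poincaré–Bendixson theorem it is a periodic orbit.

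For SGD with equal noise levels, $W=0$, and the flow is a gradient flow of the sharpness. By (2.2), its only critical point is $\theta_*$. Every trajectory in the disc therefore converges to $\theta_*$.

**(b)** For SGD we have $\delta_i=\sigma_i^2$, so $\omega<0$ and $\delta_2K^2>\delta_1$. For small $\alpha<0$, the trace in (B.1) is negative and the determinant is positive. The origin is a hyperbolic sink, and it remains one for small $\epsilon$. ∎
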